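# How Many Features per Split Does a Domain-Stable Tree Need? A Sharp Threshold under Random Gaussian Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constrained Random Forest penalizes a tree for the information that its leaves carry about the domain. We ask how small this penalty can be if the tree is optimized globally, has any size, and may split on linear combinations of $s$ features. We work at the population level with $k$ domains. Each domain shifts all of $p$ independent Gaussian features by random amounts of constant order, and the shifts cancel in the dense linear score that generates the label. For fixed $k$ and $s$ and $p\to\infty$, the answer changes exactly at $s=1+k/3$. If $s\ge 1+k/3$, some tree is asymptotically Bayes optimal and has vanishing domain information. If $s<1+k/3$, every tree with vanishing domain information also has vanishing label information. For $k\ge 3s-1$, each bit about the label asymptotically costs at least $\log_2(k/(3s-2))$ bits about the domain. Thus, in this model and at the recommended penalties, no axis-aligned tree asymptotically improves on the objective value of the tree with no splits.

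## 1 INTRODUCTION

A classifier that must transfer to new environments should rest on a mechanism that the environments share [Peters et al., 2016]. A decision tree can evade this requirement by first identifying the environment and then fitting a separate rule to each one. Lingjærde et al. [2026] call this *domain instability*. Their Constrained Random Forest (CRF) counters it with a penalty on the mutual information between the leaf and the domain, in the spirit of Ganin and Lempitsky [2015].

The CRF grows axis-aligned trees greedily, and its authors mention global optimization and data-driven penalties as possible improvements. Another natural improvement is to let each split combine a few features, as sparse oblique forests do [Breiman, 2001, Tomita et al., 2020]. We determine how far these changes can go in a model where an ideal representation exists.

Earlier work does not settle this question. Similar penalties have been used for fair trees [Kamiran et al., 2010, Jovanović et al., 2023]. Zhao et al. [2022] bound the trade-off between label and domain information for unrestricted representations, and find none when a noiseless label is independent of the domain. Tan et al. [2022] prove generalization lower bounds for axis-aligned trees, which arise from the statistical cost of having many leaves. Closest to our lower bound is the study of coarse Gaussian data [Fotakis et al., 2021]. There, Kalavasis et al. [2026] show that a convex partition fails to identify the mean exactly when its cells are invariant along a common direction. That result concerns exactly equal leaf distributions. A single split that treats $k$ generic domains exactly alike needs $k$ features, so one might expect the threshold to be $k$. A penalty only asks for approximate equality, and this changes the answer.

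Our results concern Gaussian features with random, cancelling mean shifts in high dimension (Assumption 1). First, we construct accurate and domain-stable trees with $\lceil 1+k/3\rceil$ features per split. Second, we prove that no smaller number suffices, for any tree size or growing procedure. Third, we bound the cost of accuracy below the threshold and deduce the limiting optimum of the CRF objective for large penalties. To our knowledge, this is the first sharp relation between split sparsity and the number of domains that a tree can hide.

## 2 PROBLEM STATEMENT

Let $X\in\mathbb R^p$ be the features, $Y\in\{0,1\}$ the label and $Z\in\{1,\dots,k\}$ the domain. Information is measured in bits.

### 2.1 SPARSE TREES

**Definition 1** (Sparse tree). *An $s$-sparse tree is a finite binary tree whose splits have the form $a^\top x\le b$, where $a$ has at most $s$ nonzero entries. We write $h=h(X)$ for the leaf containing $X$.*

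The case $s=1$ gives axis-aligned trees. The population objective of Lingjærde et al. [2026], applied to the leaf, is

$$\mathcal L(h)=H(Y\mid h)+\lambda_1 I(Y;Z\mid h)+\lambda_2 I(Z;h). \tag{1}$$

The two penalties measure violations of *domain invariance* and *domain stability*. The suggested default is $\lambda_1=\lambda_2=10$.

### 2.2 THE CAUSAL MODEL

The two penalties sum to $I(Z;Y,h)\ge I(Z;Y)$, so they can vanish together only if $Y\perp Z$. We therefore consider shifts that cancel in the response.

**Assumption 1.** *Fix $k\ge2$ and $\tau>0$, and let $w=p^{-1/2}(1,\dots,1)^\top$. Draw $\mu_1^0,\dots,\mu_k^0$ independently from $N(0,\tau^2I_p)$ and put $\mu_z=(I_p-ww^\top)\mu^0_z$. Given these shifts, $Z$ is uniform and*

$$X\mid Z\sim N(\mu_Z,I_p),\qquad W=w^\top X,\qquad P(Y=1\mid X,Z)=\eta(W).$$

*The link $\eta$ is either $1/(1+e^{-ct})$ for a fixed $c>0$, or the step function $\mathbf 1\{t>0\}$.*

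Every feature is a direct cause of $Y$, and $Y\perp Z\mid X$. Moreover, $(W,Y)\perp Z$ and $H(Y)=1$. The single dense split $W\le0$ gives the Bayes classifier and has both penalties equal to zero.

All information quantities are conditional on the shifts. "With high probability" (w.h.p.) refers to the draw of the shifts as $p\to\infty$, with all other parameters fixed. Trees may depend on the shifts, so the lower bounds cover every training procedure.

## 3 THE COST OF DOMAIN STABILITY

### 3.1 A SHARP THRESHOLD

**Theorem 1** (Sparsity threshold). *Under Assumption 1, fix $s\ge1$ and $\varepsilon>0$.*

1. *If $k\le 3s-3$, then w.h.p. some $s$-sparse tree has $I(Y;h)\ge I(Y;X)-\varepsilon$ and $I(Z;h)\le\varepsilon$.*
2. *If $k\ge 3s-2$, there is $\delta>0$, independent of $p$, such that w.h.p. every $s$-sparse tree with $I(Z;h)\le\delta$ has $I(Y;h)\le\varepsilon$.*

*Proof.* Part 1 is proved in Section A.5 and part 2 in Section A.4. □

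Thus splits on two features can hide three domains but not four, and splits on three features can hide six but not seven. Below the threshold we can also bound how much an informative tree reveals.

**Theorem 2** (Cost of accuracy). *Under Assumption 1, fix $s\ge1$ and $\varepsilon>0$.*

1. *If $k\ge3s-1$, then w.h.p. every $s$-sparse tree satisfies*
$$I(Z;h)\ \ge\ I(Y;h)\,\log_2\frac{k}{3s-2}-\varepsilon .$$
2. *For every $k$, w.h.p. some $s$-sparse tree has $I(Y;h)\ge I(Y;X)-\varepsilon$ and*
$$I(Z;h)\ \le\ \log_2\left\lceil\frac{k}{\max\{1,3s-3\}}\right\rceil+\varepsilon .$$

*Proof.* See Sections A.4 and A.5. □

For the step link, $I(Y;X)=1$. The two bounds then agree for $s=1$, and otherwise differ only through rounding and the replacement of $3s-2$ by $3s-3$.

### 3.2 THE CONSTRAINED OBJECTIVE

**Corollary 1** (Optimal objective value). *Under Assumption 1, fix $\lambda_1,\lambda_2\ge0$, and let $\mathcal L^*$ be the infimum of (1) over $s$-sparse trees. The following limits hold in probability.*

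1. *If $k\le3s-3$, then $\mathcal L^*\to H(Y\mid X)$, the optimum over all representations.*
2. *If $k\ge3s-1$ and $\lambda_2\log_2(k/(3s-2))\ge1$, then $\mathcal L^*\to1$, the value of the tree with no splits.*
3. *If $s=1$ and $\eta$ is the step link, then $\mathcal L^*\to\min\{1,\lambda_2\log_2k\}$.*

*Proof.* Since $Y\perp Z\mid X$, we have $I(Y;Z\mid h)\le I(Y;X)-I(Y;h)$. The upper bounds now follow from Theorem 2.2 and the tree with no splits. The lower bound in part 1 is $H(Y\mid h)\ge H(Y\mid X)$. In parts 2 and 3, combine $\mathcal L(h)\ge1-I(Y;h)+\lambda_2I(Z;h)$ with Theorem 2.1. □

The default $\lambda_2=10$ falls under part 2 for axis-aligned trees and every $k\ge2$. Lowering it does not produce an informative stable tree, because Theorem 1.2 applies to all trees.

**Remark 1 - Forests.** Suppose that $B$ trees predict their population leaf probabilities, with average $\hat p(X)$. Pinsker's inequality and convexity give $E(\hat p(X)-\frac12)^2\le B^{-1}\sum_b I(Y;h_b)$. Below the threshold, a forest of stable trees therefore outputs probabilities close to $1/2$. This does not bound the accuracy of the thresholded vote. Corollary 1 also does not describe the optional final split of the CRF, in which the stability penalty is dropped.

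**Remark 2 - Unshifted Features.** It matters that the features are all shifted. Suppose that independent standard normal features $U_1,\dots,U_{p-1}$ are appended, and put $U_0=U_p=0$. The 3-sparse forms $\alpha X_j-U_j+U_{j-1}$ sum to $\alpha\sqrt p\,W$. They are unchanged if we add $\mu_z$ to $X$ and $\alpha\sum_{i\le j}\mu_{z,i}$ to each $U_j$. Their domain information therefore tends to zero with $\alpha$, and finely discretizing them shows that $s=3$ suffices for every $k$. This is the masking idea of secure summation [Benaloh, 1986].

## 4 THE GEOMETRY OF STABLE LEAVES

Write $P_\nu=N(\nu,I_p)$ and $P_z=P_{\mu_z}$. For a set $G$ of $g\ge2$ domains, let $\bar\mu$ be their average shift and put $d=g-1$. Choose a $g\times d$ matrix $O$ whose columns are orthonormal and orthogonal to the all-ones vector, and denote its rows by $\theta_z$. Define

$$M=M_G=[\mu_z]_{z\in G}\,O\in\mathbb R^{p\times d},\qquad\text{so that}\qquad\mu_z=\bar\mu+M\theta_z .$$

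Row $M_j$ describes how feature $j$ varies across $G$. The matrix $M$ is obtained by centering the columns of a matrix $M^0$ with independent $N(0,\tau^2)$ entries.

The threshold has a heuristic explanation. The nearest span of $s-1$ other rows lies at distance about $p^{-(s-1)/(g-s)}$ from $M_j$. An informative tree must use a constant fraction of the features, and the squared distances add up. The total vanishes when $2(s-1)>g-s$, that is, when $g\le3s-3$.

The difficulty is to show that no adaptive arrangement of overlapping splits does better. We do this one leaf at a time, much as transcripts are treated in information complexity [Bar-Yossef et al., 2004]. Call a polyhedron $s$-sparse if its facet normals are. For such a polyhedron $R$ with nonempty interior, put

$$\Delta_G(R)=\ln P_{\bar\mu}(R)-\frac1g\sum_{z\in G}\ln P_z(R).$$

This is nonnegative by log-concavity. Since $P_{\bar\mu}$ has total mass one, leaves that mix the domains in $G$ cannot typically have a large $\Delta_G$. Let $t_z(R)$ be the total variation distance between $N(0,1)$ and the law of $W$ under $P_z(\cdot\mid R)$.

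**Proposition 1** (Mixed leaves are uninformative). *Under Assumption 1, let $\max\{2,3s-2\}\le g\le k$ and $\varepsilon>0$. There is $\Lambda>0$ such that the following holds w.h.p. For every $G$ of size $g$, every $z\in G$, and every finite family of $s$-sparse polyhedra with disjoint nonempty interiors and $\Delta_G(R)<\Lambda$,*

$$\sum_RP_z(R)\,t_z(R)\le\varepsilon .$$

*If $g\ge3s-1$, this holds for every fixed $\Lambda$.*

*Proof.* The idea is that a small $\Delta_G(R)$ yields a matrix field close to $M$ and tangent to the facets of $R$. If $R$ constrains many features, this field has many nearly dependent sets of $s$ rows, which a random $M$ does not permit. The full proof occupies Sections A.1–A.3. □

## 5 CONCLUSION

Under random Gaussian shifts that cancel in a dense response, the sparsity of the splits decides whether domain stability is compatible with prediction. With fewer than $1+k/3$ features per split, neither global optimization nor penalty selection gives a tree that is both stable and informative. From that value onward, the optimal tree asymptotically matches the best unrestricted representation.

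The results are population statements, and our construction uses very large trees. We have not obtained useful rates in $p$ or treated correlated features. The exact cost of accuracy for $s\ge2$ and $k\ge3s-2$ also remains open.

## References

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

J. C. Benaloh. Secret sharing homomorphisms: Keeping shares of a secret secret. In *CRYPTO*, 1986.

L. Breiman. Random forests. *Machine Learning*, 45(1), 2001.

D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. In *COLT*, 2021.

Y. Ganin and V. Lempitsky. Unsupervised domain adaptation by backpropagation. In *ICML*, 2015.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

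N. Jovanović, M. Balunović, D. I. Dimitrov, and M. Vechev. FARE: Provably fair representation learning with practical certificates. In *ICML*, 2023.

A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou, and Z. Zhu. Mean estimation from coarse data: Characterizations and efficient algorithms. arXiv:2602.23341, 2026.

F. Kamiran, T. Calders, and M. Pechenizkiy. Discrimination aware decision tree learning. In *ICDM*, 2010.

A. V. Kolesnikov and E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *Journal of Geometric Analysis*, 27, 2017. arXiv:1310.2526.

C. Lingjærde, G. K. Sandve, A. Frigessi, S. Richardson, and J. Pensar. Constrained random forest for domain-generalizable classification. In *UAI*, PMLR 337:3888–3921, 2026.

I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.

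J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society Series B*, 78(5), 2016.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. In *AISTATS*, 2022.

T. M. Tomita et al. Sparse projection oblique randomer forests. *Journal of Machine Learning Research*, 21, 2020.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

H. Zhao, C. Dan, B. Aragam, T. S. Jaakkola, G. J. Gordon, and P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. *Journal of Machine Learning Research*, 23, 2022.

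# Supplementary Material

## A PROOFS AND DERIVATIONS

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $H_2$ for binary entropy. Positive constants $c,C$ depend only on $k,s,\tau$. Leaves with empty interior have probability zero and are ignored. We use five known results.

**(F1)** Marginals of log-concave functions are log-concave [Prékopa, 1973].

**(F2)** Let $Q\propto e^{-U}$ on a smooth convex body, with $U$ smooth, and let $f$ be smooth with $Ef=0$. The Neumann problem has a solution $\psi$ with $E[\nabla\psi\cdot\nabla\phi]=E[f\phi]$ for all $\phi\in C^1$. By Reilly's formula, $Ef^2\ge E|\nabla^2\psi|^2+E[\nabla\psi^\top(\nabla^2U)\nabla\psi]$ [Kolesnikov and Milman, 2017, Theorems 1.1 and 2.5].

**(F3)** A list of $m\ge n$ polynomials of degree at most two in $n$ variables takes at most $(16em/n)^n$ sign vectors in $\{-,0,+\}^m$ [Warren, 1968, Goldberg and Jerrum, 1995].

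**(F4)** Let $\mathcal S\subseteq\{0,1\}^p$ be defined by constraints on at most $s$ bits each. Let $\iota(\sigma)$ count the neighbors of $\sigma$ outside $\mathcal S$. Then $\sum_{\sigma\in\mathcal S}2^{\iota(\sigma)/s-p}\le1$ [Paturi et al., 1999].

**(F5)** For an integrable real random variable $V$, the total variation distance to $N(0,1)$ is at most the supremum of $|E[f'(V)-Vf(V)]|$ over bounded $f\in C^1$ with $|f'|\le2$. This is Stein's bound [Nourdin and Peccati, 2012, Chapter 3].

### A.1 RIGIDITY OF THE SHIFTS

For $A\in\mathbb R^{p\times d}$, let $D_j(A)$ be the smallest distance from row $A_j$ to the span of $s-1$ other rows. Borrowing a term from Valiant [1977], call $M$ *$(\beta,r)$-rigid* if every $A$ with $|A-M|\le r$ has fewer than $\beta p$ rows with $D_j(A)\le r/\sqrt p$.

**Lemma 1.** *Fix $\beta>0$. If $g\ge3s-1$, then $M$ is $(\beta,r)$-rigid w.h.p. for every fixed $r>0$. If $g=3s-2\ge2$, this holds for some $r=r(\beta)>0$.*

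*Proof.* In both cases $g>s$. Suppose that $A$ violates rigidity. For each of its at least $\beta p$ offending rows $j$, let $T_j$ index the $s-1$ witnessing rows. Mark every index independently with probability $1/s$. An offending $j$ is marked while all of $T_j$ is unmarked with probability at least $1/(es)$. Hence there is a set $J$ of $n_0=\lceil\beta p/(es)\rceil$ offending rows with $T_j\cap J=\varnothing$ for all $j\in J$.

Project each row $j\in J$ onto the span of its witnesses. This changes $A$ by at most $r$. Then add back the column means of $M^0$. The resulting matrix is within $2r$ of $M^0$. It lies in the image of a quadratic map, determined by $J$ and the sets $T_j$, with

$$n=d(p-n_0)+(s-1)n_0+d=dp-(g-s)n_0+d$$

parameters: the rows outside $J$, the coefficients and the column means. There are at most $2^pp^{(s-1)n_0}$ such maps, and $n\le dp$ for large $p$.

Let $L=\lceil\sqrt p/r\rceil\le2\sqrt p/r$. Cut the line into $L$ intervals of equal $N(0,\tau^2)$ probability, and encode a matrix by the intervals containing its entries. The code of $M^0$ is uniform on $L^{dp}$ values. By (F3), the image of one map has at most $(16e\,dpL/n)^n\le e^{Cp}L^n$ codes.

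Each interval has length at least $\tau/L$. Matrices within $2r$ of each other therefore have codes at $\ell_1$ distance at most $dp+2r\sqrt{dp}\,L/\tau\le Cp$, where $C$ does not depend on $r$. Such an $\ell_1$ ball contains at most $e^{Cp}$ integer points. Rigidity thus fails with probability at most

$$e^{Cp}p^{(s-1)n_0}L^{n-dp}\le e^{Cp}L^d\left(r^{g-s}p^{-(g-3s+2)/2}\right)^{n_0}.$$

This tends to zero for every $r$ if $g\ge3s-1$, and for small enough $r$ if $g=3s-2$. □

### A.2 GAUSSIANS ON SPARSE POLYTOPES

In this section $R$ is a bounded $s$-sparse polytope with nonempty interior. Write it irredundantly as $\{x:a^\top x\le b_a\text{ for all }a\}$ with unit normals $a$, and identify each facet with its normal. Let $Q=P_\nu(\cdot\mid R)$ have density $q$. Unless stated otherwise, expectations are under $Q$. Define

$$\pi_a=\int_{\text{facet }a}q,\qquad\Pi_j=\sum_a\pi_a|a_j|,\qquad N=\sum_j\min\{1,\Pi_j\},\qquad\gamma_j(x)=\min_{a:\,a_j\ne0}\frac{b_a-a^\top x}{|a_j|}.$$

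Here $\gamma_j(x)$ is the distance from $x$ to the boundary along axis $j$, and $N$ is a soft count of the features that $R$ constrains.

**Lemma 2** (Tangent field). *For $u\in\mathbb R^p$ and $\ell_1,\dots,\ell_p>0$, there is $v\in H^1(R;\mathbb R^p)$ with $a^\top v=0$ almost everywhere on each facet $a$, such that*

$$E[v\cdot\nabla\phi]=\operatorname{Cov}(u^\top X,\phi)\quad\text{for all }\phi\in C^1(\mathbb R^p),\tag{2}$$

$$E|v-u|^2+\sum_{i,j}(\ell_j/\ell_i)^2E(\partial_jv_i)^2\le|u|^2-\operatorname{Var}(u^\top X).\tag{3}$$

*Proof.* First replace $R$ by a smooth convex body. In the coordinates $y_i=x_i/\ell_i$, the Gaussian potential has Hessian $\operatorname{diag}(\ell_i^2)$. Apply (F2) to $f=u^\top(X-EX)$, and set $v_i=\ell_i\,\partial\psi/\partial y_i$. This gives (2). Since $\partial^2\psi/\partial y_i\partial y_j=(\ell_j/\ell_i)\partial_jv_i$, it also gives

$$E|v|^2+\sum_{i,j}(\ell_j/\ell_i)^2E(\partial_jv_i)^2\le\operatorname{Var}(u^\top X).$$

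Taking $\phi=u^\top x$ in (2) yields $E[u^\top v]=\operatorname{Var}(u^\top X)$, and (3) follows.

Now take smooth convex bodies decreasing to $R$. Their fields are bounded in $H^1$, so a subsequence of their restrictions converges weakly in $H^1(R)$. Inequality (3) persists by lower semicontinuity. Identity (2) persists because the fields are bounded in $L^2$ and the added volume vanishes. Testing (2) against compactly supported $\phi$ identifies $\operatorname{div}(qv)$. Green's formula with general $\phi$ then shows that the normal trace of $v$ is zero. □

**Lemma 3** (Few constrained features). *Let $M$ be $(\beta,r)$-rigid and put $\Gamma=\operatorname{tr}[M^\top(I_p-\operatorname{Cov}X)M]$. Then*

$$N\le4s^{3/2}p\sqrt{\beta+\Gamma/r^2}.$$

*Proof.* Put $\ell_j=\min\{1,1/\Pi_j\}$. Apply Lemma 2 to each column of $M$. This gives a $p\times d$ matrix field $v$, with rows $v_i$, such that $\sum_ia_iv_i=0$ on each facet $a$ and

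$$E|v-M|^2+\sum_jE|\partial_jf^{(j)}|^2\le\Gamma,\qquad\text{where }f^{(j)}=\big((\ell_j/\ell_i)v_i\big)_{i\le p}.\tag{4}$$

Assign each facet $a$ to an index $j$ that maximizes $\ell_j|a_j|$.

Given the other coordinates $X_{-j}$, the variable $X_j$ has a truncated normal density $\rho$ on a chord $[y^-,y^+]$ of $R$. Let $\varrho_j=\rho(y^-)+\rho(y^+)$. Let $\omega_j$ be $\ell_j$ times the same sum, restricted to endpoints on facets assigned to $j$. Projection along axis $j$ scales the area of facet $a$ by $|a_j|$. Hence $E\varrho_j=\Pi_j$ and

$$\sum_jE\omega_j=\sum_a\pi_a\max_j\ell_j|a_j|\ge\frac1s\sum_j\ell_j\Pi_j=\frac Ns.\tag{5}$$

**Approximate dependencies.** On almost every chord, $v$ is absolutely continuous and its endpoint values equal its trace. Suppose that an endpoint $y$ lies on a facet $a$ assigned to $j$. Then $|a_i|/|a_j|\le\ell_j/\ell_i$ for all $i$, so

$$D_j(v(X))\le\frac{|\sum_ia_i(v_i(X)-v_i(y))|}{|a_j|}\le\sqrt s\,|f^{(j)}(X)-f^{(j)}(y)|.$$

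A log-concave density has an increasing hazard rate, so $\rho(y^-)Q(X_j>x\mid X_{-j})\le\rho(x)$. The symmetric statement holds at $y^+$. Integrating the derivative along the chord gives, at either endpoint,

$$\rho(y)\,E\big[|f^{(j)}(X)-f^{(j)}(y)|\;\big|\;X_{-j}\big]\le E\big[|\partial_jf^{(j)}|\;\big|\;X_{-j}\big].$$

Since $\ell_j\le1$, Cauchy–Schwarz and (4) give

$$\sum_jE[\omega_jD_j(v(X))]\le2\sqrt{sp\Gamma}.\tag{6}$$

**Uniform integrability.** The function $\gamma_j$ is concave, so $t\mapsto Q(\gamma_j>t)$ is log-concave by (F1). It equals one at $t=0$, with right derivative $-\Pi_j$. Therefore

$$Q(\gamma_j\le t)\ge1-e^{-\Pi_jt}\ge\Pi_jt-\Pi_j^2t^2/2.$$

On a chord we have $\rho''\ge-\rho$. Hence $x\mapsto\rho(y^-+x)+\rho(y^+-x)$ has derivative at most one, up to half the length of the chord. Integrating gives

$$Q(\gamma_j\le t\mid X_{-j})\le\min\{1,t\varrho_j\}+t^2/2.$$

Together with $E\varrho_j=\Pi_j$, these bounds yield $E(t\varrho_j-1)_+\le(1+\Pi_j^2)t^2/2$. For any $K>0$, take $t=\ell_j/K$ to obtain

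$$E(\omega_j-K)_+\le E(\ell_j\varrho_j-K)_+\le1/K.\tag{7}$$

**Counting.** With $D_j=D_j(v(X))$, we have pointwise

$$\omega_j\le(\omega_j-K)_++K\mathbf 1\{D_j\le r/\sqrt p\}+\omega_jD_j\sqrt p/r.$$

By (4), $Q(|v-M|>r)\le\Gamma/r^2$. Rigidity therefore bounds the expected number of indices with $D_j\le r/\sqrt p$ by $p(\beta+\Gamma/r^2)$. Summing over $j$ and using (5)–(7),

$$\frac N{sp}\le\frac1K+K\Big(\beta+\frac\Gamma{r^2}\Big)+\frac{2\sqrt{s\Gamma}}r.$$

Choose $K=(\beta+\Gamma/r^2)^{-1/2}$. □

The next lemma applies this bound at a mean between the domains, and transfers it to the domains themselves.

**Lemma 4** (Transfer to a training domain). *Let $M_G$ be $(\beta,r)$-rigid and put $\Delta=\Delta_G(R)$. For $z\in G$ and $t>0$, the measure $Q_z=P_z(\cdot\mid R)$ satisfies*

$$\frac1p\sum_jQ_z(\gamma_j<1)\le\frac C{\varphi(t+2)}\left(\sqrt{\beta+\frac\Delta{r^2}}+\frac\Delta p\right)+\frac1p\sum_jQ_z(|X_j-\mu_{z,j}|>t).$$

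*Proof.* **Choosing a mean.** Let $S\subset\mathbb R^d$ be the simplex with vertices $\theta_z$, whose barycenter is zero. Subtract from $\theta\mapsto\ln P_{\bar\mu+M\theta}(R)$ the affine function that agrees with it at the vertices, and call the result $f$. By (F1), $f$ is concave. It is nonnegative on $S$, with $f(0)=\Delta$. If $\theta\in S$, then $-\theta/(g-1)\in S$, so concavity gives $f(\theta)\le g\Delta$.

Integrate $-\operatorname{tr}\nabla^2f$ against a fixed smooth probability density supported in $S/2$, and integrate by parts twice. The result is at most $C\Delta$. Hence $-\operatorname{tr}\nabla^2f(\theta)\le C\Delta$ for some $\theta\in S/2$. Put $\nu=\bar\mu+M\theta$. The Hessian of $\nu\mapsto\ln P_\nu(R)$ is $\operatorname{Cov}X-I_p$, so $\Gamma\le C\Delta$ at this mean. Lemma 3 gives

$$N\le Cp\sqrt{\beta+\Delta/r^2}.\tag{8}$$

The tangent plane of $f$ at $\theta$ is nonnegative at the vertices. Its average over the vertices, weighted by the barycentric coordinates of $\theta$, is $f(\theta)\le g\Delta$. All these weights are at least $1/(2g)$. Therefore

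$$\ln P_\nu(R)+\nabla_\nu\ln P_\nu(R)\cdot(\mu_z-\nu)\le\ln P_z(R)+2g^2\Delta.\tag{9}$$

**Enlarging the polytope.** Let $J=\{j:\Pi_j\le1\}$, computed at $\nu$. At most $N$ indices lie outside $J$. Define $R^\alpha$ by replacing each $b_a$ with $b_a+\alpha\sum_{j\in J}|a_j|$. By (F1), $\ln P_\nu(R^\alpha)$ is jointly concave in $(\nu,\alpha)$. At the chosen $\nu$ and $\alpha=0$, its derivative in $\alpha$ is $\sum_{j\in J}\Pi_j\le N$. The tangent plane inequality and (9) give

$$\ln P_z(R^2)-\ln P_z(R)\le2g^2\Delta+2N.\tag{10}$$

**Resampling.** Let $X,X''$ be independent with law $P_z$. Set $X_j'=X_j''$ if $j\in J$ and $|X_j-X_j''|\le2$, and $X_j'=X_j$ otherwise. The pairs $(X_j,X_j')$ are independent, and each is exchangeable. For $\sigma\in\{0,1\}^p$, let $X^\sigma$ use $X_j'$ in the coordinates where $\sigma_j=1$ and $X_j$ elsewhere.

The set $\mathcal S=\{\sigma:X^\sigma\in R\}$ is defined by constraints on at most $s$ bits. It is empty unless $X\in R^2$. Take expectations in (F4). By exchangeability all $2^p$ possible terms have the same expectation, so

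$$E\big[\mathbf 1\{X\in R\}\,2^{\iota(0)/s}\big]\le P_z(R^2).$$

Jensen's inequality and (10) yield $E[\iota(0)\mid X\in R]\le C(\Delta+N)$.

Suppose that $X\in R$, $j\in J$, $\gamma_j(X)<1$ and $|X_j-\mu_{z,j}|\le t$. Moving coordinate $j$ in the appropriate direction by any amount in $[1,2]$ leaves $R$. Thus $j$ contributes to $\iota(0)$ with conditional probability at least $\varphi(t+2)$. It follows that

$$\sum_jQ_z(\gamma_j<1)\le N+\frac{C(\Delta+N)}{\varphi(t+2)}+\sum_jQ_z(|X_j-\mu_{z,j}|>t).$$

Now apply (8). □

**Lemma 5** (Variance of the score). *For every mean $\nu$,*

$$1-\operatorname{Var}W\le\frac{5s}p\sum_jQ(\gamma_j<1).$$

*Proof.* We use a Cramér–Rao argument. Put $\phi_j=\min\{1,(2\gamma_j-1)_+\}$ and $u_j=w_j\phi_j$. The function $u_j$ is Lipschitz and vanishes near every facet with $a_j\ne0$. Let $\delta_jf=(x_j-\nu_j)f-\partial_jf$ and $T=\sum_j\delta_ju_j$. Integration by parts produces no boundary terms, and gives $ET=0$ and $E[WT]=E[w^\top u]$. Using $\partial_i\delta_j=\delta_j\partial_i+\mathbf 1\{i=j\}$, it also gives

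$$ET^2=E|u|^2+\sum_{i,j}E[\partial_iu_j\,\partial_ju_i].$$

To justify the last identity, first mollify $u$, which preserves its vanishing near the relevant facets, and then pass to the limit in $H^1$. Consequently,

$$\operatorname{Var}W\ge2E[WT]-ET^2=1-E|w-u|^2-\frac1p\sum_{i,j}E[\partial_i\phi_j\,\partial_j\phi_i].\tag{11}$$

At almost every $x$, unique facets $a$ and $a'$ attain $\gamma_j(x)$ and $\gamma_i(x)$. The product $\partial_i\phi_j\,\partial_j\phi_i$ vanishes unless $\gamma_j<1$ and $a_i\ne0$, which allows at most $s$ indices $i$ for each $j$. By the definition of the minima, $|a_i|/|a_j|\le\gamma_j/\gamma_i$ and $|a'_j|/|a'_i|\le\gamma_i/\gamma_j$. The product is therefore at most 4 in absolute value. Finally, $|w-u|^2\le p^{-1}\sum_j\mathbf 1\{\gamma_j<1\}$. Substitute these bounds in (11) and use $1+4s\le5s$. □

### A.3 PROOF FOR PROPOSITION 1

*Proof.* We may assume that the polyhedra are bounded. Indeed, intersecting them with a growing cube preserves sparsity, and the finitely many quantities $P_z(R)$, $\Delta_G(R)$ and $t_z(R)$ converge.

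Suppose that $M_G$ is $(\beta,r)$-rigid. Let $m_R$ and $V_R$ be the mean and variance of $W$ under $P_z(\cdot\mid R)$; by (3), $V_R\le1$. Combine Lemmas 4 and 5, multiply by $P_z(R)$ and sum. Disjointness gives

$$\sum_RP_z(R)(1-V_R)\le\frac C{\varphi(t+2)}\left(\sqrt{\beta+\frac\Lambda{r^2}}+\frac\Lambda p\right)+10s\,\bar\Phi(t).$$

The right side can be made smaller than any prescribed $\kappa>0$ for large $p$. First choose $t$ large, and then $\beta$ small. If $g\ge3s-1$, choose $r$ large in terms of $\Lambda$. If $g=3s-2$, take $r=r(\beta)$ and then choose $\Lambda$ small. In both cases, Lemma 1 supplies rigidity w.h.p. for all of the finitely many sets $G$.

Next apply Lemma 2 with $u=w$ and all $\ell_j=1$. For $\tilde W=W-m_R$, identity (2) gives $E[\tilde Wf(\tilde W)]=E[f'(\tilde W)\,w^\top v]$. By (F5) and (3), the conditional law of $W$ is within

$$2E|1-w^\top v|\le2\sqrt{1-V_R}$$

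of $N(m_R,1)$ in total variation. By Cauchy–Schwarz, these distances have $P_z(R)$-weighted sum at most $2\sqrt\kappa$.

It remains to control the means. Under $P_z$, the score $W$ is standard normal. Hence, for $\alpha,T>0$,

$$\bar\Phi(T)\ge\bar\Phi(T-\alpha)\sum_{R:\,m_R>\alpha}P_z(R)-2\sqrt\kappa .$$

The same bound holds for the polyhedra with $m_R<-\alpha$. Therefore

$$\sum_RP_z(R)\,t_z(R)\le2\sqrt\kappa+\alpha+2\,\frac{\bar\Phi(T)+2\sqrt\kappa}{\bar\Phi(T-\alpha)}.$$

Take $\alpha=\varepsilon/2$. Since $\bar\Phi(T)/\bar\Phi(T-\alpha)\to0$, choosing $T$ large and then $\kappa$ small makes this at most $\varepsilon$. □

### A.4 PROOF FOR THE LOWER BOUNDS

We have $|P(Y=1\mid z,R)-\frac12|\le t_z(R)$ and $1-H_2(x)\le2|x-\frac12|$. Summing over domains and leaves gives

$$I(Y;h)\le I(Y;h,Z)\le\frac1k\sum_{z,R}P_z(R)\min\{1,2t_z(R)\}.\tag{12}$$

*Proof of Theorem 1.2.* Let $G$ contain all $k$ domains, and take $\Lambda$ from Proposition 1 with error $\varepsilon/4$. Put $m(R)=\min_zP_z(R)$. If $I(Z;h)\le\delta$, Pinsker's inequality gives $\sum_Rm(R)\ge1-k\sqrt\delta$.

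Every leaf satisfies $P_{\bar\mu}(R)\ge e^{\Delta_G(R)}m(R)\ge m(R)$, and $\sum_RP_{\bar\mu}(R)=1$. Thus

$$(e^\Lambda-1)\sum_{R:\,\Delta_G(R)\ge\Lambda}m(R)\le k\sqrt\delta.$$

Since $\sum_R(P_z(R)-m(R))\le k\sqrt\delta$, these leaves have probability at most $k\sqrt\delta/(1-e^{-\Lambda})$ in each domain. By Proposition 1, the other leaves contribute at most $\varepsilon/2$ to (12). Choose $\delta$ small enough. □

*Proof of Theorem 2.1.* Let $g=3s-1$ and $0<\alpha<1/(2k)$. Call a leaf *mixed* if at least $g$ domains have posterior probability at least $\alpha$ in it. Let $x$ be the total probability of the leaves that are not mixed.

In an unmixed leaf, all but $k\alpha$ of the posterior mass lies on at most $3s-2$ domains. Consequently,

$$I(Z;h)\ge x\log_2\frac k{3s-2}-H_2(k\alpha)-k\alpha\log_2k.\tag{13}$$

Pairs $(z,R)$ with posterior probability below $\alpha$ have total probability at most $k\alpha$. For every other pair with $R$ mixed, choose a set $G\ni z$ of $g$ domains whose posterior probabilities are all at least $\alpha$. Then $P_{z'}(R)\ge\alpha P_z(R)$ for all $z'\in G$, so

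$$P_z(R)\le\alpha^{-1}e^{-\Delta_G(R)}P_{\bar\mu}(R).$$

There are at most $2^k$ sets $G$. Pairs with $\Delta_G(R)\ge\Lambda$ therefore have total probability at most $2^k\alpha^{-1}e^{-\Lambda}$. Apply Proposition 1 to the remaining pairs, with error $\varepsilon'$. By (12), w.h.p. every tree satisfies

$$I(Y;h)\le x+k\alpha+2^k\alpha^{-1}e^{-\Lambda}+2^{k+1}\varepsilon'.$$

Combine this with (13), choosing $\alpha$ small, then $\Lambda$ large and $\varepsilon'$ small. □

### A.5 PROOF FOR THE UPPER BOUNDS

For a subspace $V$, let $\mathsf P_V$ denote the orthogonal projection onto it.

**Lemma 6** (A nearly stable sparse subspace). *Let $2\le g\le3s-3$ and $0<\zeta<1$. There is a subspace $V$, depending on $M$ and spanned by $s$-sparse vectors, such that $|\mathsf P_VM|\to0$ and $|w-\mathsf P_Vw|^2\to\zeta$ in probability.*

*Proof.* We use only the first $p'=\lfloor(1-\zeta)p\rfloor$ rows of $M$. Each column of this submatrix has covariance $\tau^2(I-\mathbf 1\mathbf 1^\top/p)$. Its joint density is therefore at most $\zeta^{-d/2}$ times that of a matrix with independent $N(0,\tau^2)$ entries. It suffices to prove the claim for independent entries.

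Put $n=\min\{s-1,d\}$, so that $d<3n$. Let $m=\lfloor p/\ln p\rfloor$ and $\alpha=1/(\sqrt p\ln p)$, and call the first $m$ rows the *reservoir*. For $m<j\le p'$, choose the $n$ reservoir rows whose span is closest to $M_j$, breaking ties lexicographically. Write the projection of $M_j$ onto this span as $\sum_ic_{ji}M_i$. Call $j$ *good* if the distance is at most $\alpha|M_j|$.

**Most rows are good.** Condition on $M_j$. Write each reservoir row as $(x_i,y_i)$, where $x_i$ is its component along $M_j$ and $y_i\in\mathbb R^{d-1}$ is its orthogonal component. For a set $T$ of $n$ reservoir rows, let $E_T$ be the event that $x_i\ge1$ for all $i\in T$ and

$$\Big|\sum_{i\in T}c_iy_i\Big|\le\alpha\quad\text{for some }c\in[1,2]^T.$$

On $E_T$, the index $j$ is good.

Given all rows of $T$ but one, $E_T$ requires the remaining $y_i$ to lie within $\alpha$ of a subspace of dimension at most $n-1$. This has probability at most $C\alpha^{d-n}$. Conversely, with constant probability $n-1$ of the $y_i$ are close to fixed orthonormal vectors and all $x_i\ge1$. It then suffices that the last $y_i$ lies within $\alpha$ of a bounded parallelepiped of $(n-1)$-dimensional volume at least $c$. Hence $P(E_T)\ge c\alpha^{d-n}$.

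Let $U=\sum_T\mathbf 1_{E_T}$. Since $d<3n$, we have $EU\ge c\,m^n\alpha^{d-n}\to\infty$. Disjoint sets give independent events, and each $T$ meets at most $Cm^{n-1}$ others. The conditional bound above therefore gives

$$\operatorname{Var}U\le EU\,(1+Cm^{n-1}\alpha^{d-n}).$$

Thus $P(U=0)\le1/EU+C/m\to0$.

**The subspace.** Let $V$ be spanned by the $s$-sparse vectors $e_j-\sum_ic_{ji}e_i$ for good $j$. Replace each good row of $M$ by its projection. The columns of the resulting matrix are orthogonal to $V$, so

$$E|\mathsf P_VM|^2\le\alpha^2pd\tau^2\to0.$$

The spanning vectors are linearly independent, so $E\dim V=p'-o(p)$. Changing the sign of row $i$ preserves the law of the rows and reflects $V$ in coordinate $i$. The off-diagonal entries of $\mathsf P_V$ therefore have mean zero, and

$$E[w^\top\mathsf P_Vw]=E\dim V/p\to1-\zeta.$$

Since $V$ uses only the first $p'$ coordinates, we always have $w^\top\mathsf P_Vw\le1-\zeta$. Hence $w^\top\mathsf P_Vw\to1-\zeta$ in probability. □

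*Proof of Theorems 1.1 and 2.2.* **One group.** First restrict $Z$ to a set $G$ of at most $\max\{1,3s-3\}$ domains. If $G$ is a singleton, take $V=\mathbb R^p$. Otherwise take $V$ from Lemma 6. The Gaussian relative entropy formula gives $I(Z;\mathsf P_VX)\le C|\mathsf P_VM|^2\to0$.

Put $\hat W=w^\top\mathsf P_V(X-\bar\mu)$. In domain $z\in G$,

$$W-\hat W=(w-\mathsf P_Vw)^\top(X-\mu_z)-w^\top\mathsf P_VM\theta_z,$$

so $E(W-\hat W)^2\le\zeta+o(1)$. Since $W$ is standard normal, $E|\eta(W)-\eta(\hat W)|$ is arbitrarily small for small $\zeta$ and large $p$, for either link. The conditional probability $E[\eta(W)\mid\mathsf P_VX]$ is within twice this amount of $\eta(W)$ in $L^1$. By uniform continuity of $H_2$, the entropy $H(Y\mid\mathsf P_VX)$ is then arbitrarily close to $H(Y\mid X)$.

Discretize the $s$-sparse linear forms that span $V$ on increasing finite dyadic grids. Each grid defines an $s$-sparse tree $h_G$ that is a function of $\mathsf P_VX$, so $I(Z;h_G)\le I(Z;\mathsf P_VX)$. By martingale convergence, $H(Y\mid h_G)\to H(Y\mid\mathsf P_VX)$ as the grid is refined. Taking $G$ to be all the domains proves Theorem 1.1.

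**Several groups.** Partition the domains into $K=\lceil k/\max\{1,3s-3\}\rceil$ groups of the permitted size, and let $\chi(z)\in\{1,\dots,K\}$ be the group of $z$. Let $h_i$ be the tree just constructed for group $i$. The auxiliary variable $h^*=(\chi(Z),h_{\chi(Z)}(X))$ can be made to satisfy, w.h.p.,

$$I(Z;h^*)\le\log_2K+\varepsilon/2,\qquad H(Y\mid h^*)\le H(Y\mid X)+\varepsilon/2.$$

Fix a large $B$. The rows of $[\mu_z^0]$ are independent and have full support, and the centering terms tend to zero. Hence w.h.p. some feature $j$ has $|\mu_{z,j}-B\chi(z)|\le1$ for every $z$. Build a tree $h$ that first rounds $X_j/B$ to the nearest $i\in\{1,\dots,K\}$, and then applies $h_i$.

The event $h\ne h^*$ has some probability $\kappa\le2\bar\Phi(B/2-1)$. Conditioning on its indicator shows that replacing $h^*$ by $h$ changes the conditional entropy of $Y$ or $Z$ by at most $H_2(\kappa)+\kappa\log_2k$. This is at most $\varepsilon/2$ for large $B$, which proves Theorem 2.2. □
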